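# On the Exact Value of Partial Information for Learning Sobolev Functions from Examples

Claude

*Autonomous unpublished manuscript*

Ratsaby and Maiorov extended the PAC model by giving the learner, besides $m$ random examples, the values of $n$ linear functionals of the target. These values select a hypothesis class of pseudo-dimension $d$. For the Sobolev class $W_\infty^{r,l}$ they bounded the learner's error by a statistical term plus a minimal partial information error $I_{n,d}$. We determine the minimax error of this model for every class $W_p^{r,l}$ with $1\le p\le\infty$ and $r>l/p$, up to constants independent of $n,d,m$ and the confidence level. It is attained by empirical risk minimization. We also determine the order of $I_{n,d}$ in every $L_q$, including the cases of small and critical smoothness. It is the product of the pseudo-dimensional width of index $d$ and the Gelfand width of index $n/d$.

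## 1. INTRODUCTION

A learner often knows something about the target before any example is drawn. Ratsaby and Maiorov [18] measured the worth of such knowledge by joining Valiant's PAC model [21] to information-based complexity [20]. Put $s=r/l$. For a target in $W_\infty^{r,l}$, their main learning theorem [18, Theorem 3] says that with probability $1-\delta$ empirical risk minimization has error

$$L(\hat h)\le C\sqrt{\frac{d\log^2d\,\ln m+\ln(1/\delta)}{m}}+\frac{C}{(n+d)^{s}}.\tag{1}$$

They showed that the second term is the order of $I_{n,d}$ up to logarithms, but gave no lower bound for the learning problem itself. We prove that for this class the minimax error is of order

$$\frac1{(n+\min\{d,m\})^{s}}+\frac1{n^{s}}\min\Big\{1,\frac{n+\ln(1/\delta)}m\Big\}.\tag{2}$$

For example, let $r=2l$, $n=\sqrt m$ and $d=m$, and fix $\delta$. No choice of $d$ brings (1) below the order $m^{-1/2}$. The information alone, or the sample alone, gives error of order $m^{-1}$. Together they give $m^{-3/2}$.

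Formula (2) is the case $p=\infty$ of a result for all $W_p^{r,l}$ with $r>l/p$. For finite $p$, even $I_{n,d}$ is in general not governed by the sum $n+d$.

Section 2 recalls the model and Section 3 reviews earlier work. Section 4 states the results, and Section 5 derives the trade-off between information and examples. All proofs are in the Appendix.

## 2. OVERVIEW OF LEARNING WITH PARTIAL INFORMATION

Let $X=[0,1]^l$, let $r\ge1$ be an integer, and let $1\le p,q\le\infty$. We assume throughout that

$$s=r/l>1/p.$$

The *target class* $\mathcal F=W_p^{r,l}$ is the unit ball of the norm $\|f\|_{r,p}=\max_{|\alpha|\le r}\|\partial^\alpha f\|_{L_p}$. Its members are continuous, and it is totally bounded in the supremum norm. We use that norm for $q=\infty$. The conjugate exponent of $p$ is $p'$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $r,l,p,q$.

Hypotheses are Borel functions on $X$. The *pseudo-dimension* of a class $\mathcal H$ is the largest $k$ for which there are $x_1,\dots,x_k\in X$ and $v\in\mathbb R^k$ such that $(\operatorname{sgn}(h(x_i)+v_i))_{i\le k}$ takes all $2^k$ values as $h$ runs over $\mathcal H$. Here $\operatorname{sgn}0=-1$.

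An *information operator* of cardinality $n$ is a linear map $N$ from the Sobolev space to $\mathbb R^n$. We write $\mathcal F_y=\mathcal F\cap N^{-1}(y)$. The set $\mathcal F_0$ is convex and symmetric, and $(f-g)/2\in\mathcal F_0$ whenever $f,g\in\mathcal F_y$.

DEFINITION 1 (Minimal partial information error [18]). For $n\ge0$ and $d\ge1$ let

$$\rho_d(F,L_q)=\inf_{\mathcal H}\sup_{f\in F}\inf_{h\in\mathcal H}\|f-h\|_{L_q},\qquad I_{n,d}(\mathcal F,L_q)=\inf_N\sup_{y\in N(\mathcal F)}\rho_d(\mathcal F_y,L_q),$$

where $\mathcal H$ has pseudo-dimension at most $d$ and $N$ has cardinality $n$.

The *Gelfand width* is $G_n(\mathcal F,L_q)=\inf_N\sup_{f\in\mathcal F_0}\|f\|_{L_q}$.

DEFINITION 2 (Learning scheme). An $(n,d,m)$-*scheme* consists of an operator $N$ of cardinality $n$, classes $\mathcal H_y$ of pseudo-dimension at most $d$, and a possibly randomized algorithm. For a target $g\in\mathcal F$, the algorithm receives $y=N(g)$ and $\{(x_i,g(x_i))\}_{i=1}^m$, where the $x_i$ are i.i.d. with an arbitrary distribution $P$ on $X$. It returns $\hat h\in\mathcal H_y$. No part of the scheme may depend on $P$.

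Write $Pf=\int f\,dP$, and let $P_m$ be the empirical distribution. The error and the empirical error are

$$L(h)=P|h-g|,\qquad L_m(h)=P_m|h-g|.$$

*Empirical risk minimization* (ERM) returns a minimizer of $L_m$ over $\mathcal H_y$.

*Remark.* Definitions 4 and 5 of [18] allow the operator and the classes to depend on $P$. The proof of (1) does not need this freedom, and our lower bounds concern schemes that do not have it.

## 3. MOTIVATION AND EARLIER WORK

Each of the two resources in $I_{n,d}$ is well understood when used alone. Maiorov and Ratsaby [14] proved that $\rho_d(\mathcal F,L_q)\asymp d^{-s}$, and Dinh Dũng [7] studied this width for mixed smoothness. The Gelfand widths of Sobolev classes are classical and rest on the work of Kashin [11] and Garnaev and Gluskin [9]; see [13]. At critical smoothness logarithms appear. Malykhin [15] recently settled the dual univariate problem by proving that the Kolmogorov widths of $W_1^1$ in $L_q$, $2<q<\infty$, have order $n^{-1/2}\log n$.

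The closest work on the joint problem is [18] and its sequel [19], which treats a family of Sobolev classes. We did not have the full text of [19]. As we recall it, its rates have the additive form $(n+d)^{-s}$. We claim no novelty for the cases in which $I_{n,d}$ has this order, or for the separate orders of $\rho_d$ and $G_n$.

These results do not determine $I_{n,d}$ in general. Take $p=2$, $q=\infty$, $r=l$ and $d=\sqrt n$. Both widths have order $n^{-1/2}$, and the additive formula would give $n^{-1}$. We shall see that $I_{n,d}\asymp n^{-3/4}$.

For learning without partial information, Krieg, Novak and Sonnleitner [12] found the optimal Sobolev rates under the uniform distribution. Hanneke, Kontorovich and Kornowski [10] gave nearly optimal distribution-free rates under average Hölder smoothness. Our concern is the joint effect of information, hypothesis complexity and sample size.

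## 4. SOBOLEV TARGET CLASSES

Let $\gamma=(1/\max\{p,2\}-1/q)_+$. For $t\ge1$ define

$$\Gamma_q(t)=\begin{cases}
t^{-s+\gamma}, & p\ge2\ \text{ or }\ s>1-1/q, &\text{(I)}\\
t^{-(s-1/p+1/q)p'/2}, & p<2,\ s<1-1/q, &\text{(II)}\\
t^{-1/2}\ln^{1/2}(2t), & p<2,\ s=1-1/q,\ q<\infty, &\text{(III)}\\
t^{-1/2}\ln(2t), & p<2,\ s=1,\ q=\infty. &\text{(IV)}
\end{cases}$$

In cases II–IV our standing assumption forces $1<p<2<q$ and $1/2<s\le1$. Put

$$J_q(n,d)=d^{-s}\,\Gamma_q(1+n/d),\qquad J=J_\infty .$$

In case I this is $J_q(n,d)=(n+d)^{-s+\gamma}d^{-\gamma}$.

THEOREM 1. *For all $n\ge0$ and $d\ge1$, we have $I_{n,d}(\mathcal F,L_q)\le C\,J_q(n,d)$.*

For $n,d,m\ge1$ and $0<\delta\le1/4$ let

$$\mathcal E(n,d,m,\delta)=J(n,\min\{d,m\})+\frac{n^{1-s}}{n+m}+J(n,1)\min\Big\{1,\frac{\ln(1/\delta)}m\Big\}.\tag{3}$$

For $p=\infty$ this has the order (2).

THEOREM 2. *For all $n,d,m\ge1$ there are an operator of cardinality $n$ and finite classes $\mathcal H_y$ of pseudo-dimension at most $d$ with the following property. For every $P$ and every $0<\delta\le1/4$, with probability at least $1-\delta$,*

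$$L(\hat h)\le C\,\mathcal E(n,d,m,\delta)$$

*simultaneously for all targets $g\in\mathcal F$ and all ERM outputs $\hat h\in\mathcal H_{N(g)}$.*

The next two theorems show that both bounds are sharp.

THEOREM 3. *For all $n\ge0$ and $d\ge1$, we have $I_{n,d}(\mathcal F,L_q)\ge c\,J_q(n,d)$.*

THEOREM 4. *Let $n,d,m\ge1$ and $0<\delta\le1/4$. For every $(n,d,m)$-scheme there are $g\in\mathcal F$ and a finitely supported $P$ such that, with probability greater than $\delta$,*

$$L(\hat h)\ge c\,\mathcal E(n,d,m,\delta).$$

Theorems 1–4 are proved in Sections A.1–A.4, respectively. We have $I_{0,d}=\rho_d$ and $I_{n,1}\le2G_n$, and Lemma 9 below with $k=d=1$ gives $G_n\le CJ_q(n,1)$. Hence the four cases combine into one formula.

COROLLARY 1. *For all $n\ge0$ and $d\ge1$,*

$$I_{n,d}(\mathcal F,L_q)\asymp\rho_d(\mathcal F,L_q)\;G_{\lfloor n/d\rfloor}(\mathcal F,L_q).$$

## 5. THE TRADE-OFF BETWEEN INFORMATION AND EXAMPLES

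Consider first the role of $d$. Bound (1) eventually increases with $d$, whereas (3) is nonincreasing in $d$. The classes in Theorem 2 contain only hypotheses close to $\mathcal F_y$, and for these classes there is no penalty for overfitting.

Next let $p=\infty$, and let $\epsilon$ be below a small constant multiple of $n^{-s}$, so that the information alone is insufficient. By (2), accuracy $\epsilon$ requires, and is achieved with,

$$d\asymp\epsilon^{-1/s},\qquad m\asymp\epsilon^{-1/s}+\frac{n+\ln(1/\delta)}{n^{s}\,\epsilon}.$$

Fix $\delta$. If $r\le l$, the information saves at most a constant factor in the sample size. If $r>l$, it divides the sample size by a factor of order $n^{r/l-1}$. The transition is therefore at $l=r$. The threshold $l=2r$ in [18] was derived from the upper bound (1).

Finally let $p=2$, $d\ge m$ and $m\le n$, with $\delta$ fixed. The error has order $n^{1/2-s}m^{-1/2}$. Thus a sample much smaller than $n$ already improves on the information alone by the factor $\sqrt m$. For $p=\infty$ such a sample does not change the order of the error.

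## 6. CONCLUSIONS

For Sobolev classes with $r>l/p$, we found the exact order of the minimal partial information error and of the distribution-free learning error. The gains from partial information and from examples can multiply. As in [18], the examples are noiseless and the loss is absolute. We make no claim about computational efficiency.

## APPENDIX: PROOFS OF RESULTS

We use without comment Sauer's lemma, the inequalities of Hoeffding and Khinchin, and the fact that a linear space of dimension $k$ has pseudo-dimension $k$. We also need five published results, in which all constants are absolute.

LEMMA 1 (Kashin [11]; Garnaev and Gluskin [9]). *For $0\le\nu<M$ there is a subspace of $\mathbb R^M$ of codimension at most $\nu$ on which*
$$\|z\|_2\le C\sqrt{\frac{\ln(eM/(\nu+1))}{\nu+1}}\;\|z\|_1 .$$

LEMMA 2 (Pajor and Tomczak-Jaegermann [17]). *Let $K\subset\mathbb R^M$ be bounded, convex and symmetric, let $\zeta$ be a standard Gaussian vector, and let $\nu\ge1$. There is a subspace $E$ of codimension at most $\nu$ with $\sup_{z\in K\cap E}\|z\|_2\le C\nu^{-1/2}\,\mathbf E\sup_{z\in K}\langle\zeta,z\rangle$.*

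LEMMA 3 (Vapnik and Chervonenkis; see [1]). *Suppose a countable family of measurable sets has at most $S$ traces on any $2m$ points, and let $y>0$. With probability at least $1-4Se^{-my/4}$, every member $A$ satisfies $P(A)-P_m(A)\le\sqrt{yP(A)}$.*

LEMMA 4 (Bousquet [4]). *Let $\Phi=\sup_\xi P_m\xi$, taken over a countable class with $P\xi=0$, $|\xi|\le B$ and $P\xi^2\le v$. With probability at least $1-\delta$,*
$$\Phi\le\mathbf E\Phi+\sqrt{\frac{2(v+2B\,\mathbf E\Phi)\ln(1/\delta)}m}+\frac{B\ln(1/\delta)}{3m}.$$

A class $\eta$-*shatters* a finite set if there are levels $v(x)$ such that, for each subset, some member of the class is at least $v(x)+\eta$ on the subset and at most $v(x)$ on its complement.

LEMMA 5 (Mendelson and Vershynin [16]). *Let $0<\eta<1$. A family of $[-1,1]$-valued functions that is $\eta$-separated in $L_2$ of a probability measure has at most $(2/\eta)^{Ck}$ members, where $k$ is the largest size of a set that it $c\eta$-shatters.*

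Two properties of $J_q$ will be used often. First, $t^s\Gamma_q(t)$ is nondecreasing, so $J_q$ decreases in $d$ and $J_q(n,d)\ge c(n+d)^{-s}$. Second, $J_q(n,d)$ changes by a bounded factor when $n+1$ and $d$ do, and it has order $d^{-s}$ when $n\le Cd$.

We now fix notation. Let $\mathcal P$ be the space of polynomials of degree less than $r$, and let $D=\dim\mathcal P$. Let $\mathcal Q_j$ be the partition of $X$ into $M_j=2^{jl}$ dyadic cubes, half-open except on the upper faces of $X$. The cube of $\mathcal Q_j$ containing $x$ is $Q_j(x)$. The parent of $Q$ is $\hat Q$, with $\hat X=X$.

Let $T_j$ be the $L_2$-orthogonal projection onto the functions that belong to $\mathcal P$ on each cube of $\mathcal Q_j$. Put $T_{-1}=0$ and $\Delta_j=T_j-T_{j-1}$. For $f\in\mathcal F$ the series $\sum_j\Delta_jf$ converges uniformly to $f$. Define

$$a_Q=\sup_Q|\Delta_jf|\quad(Q\in\mathcal Q_j),\qquad a_j=(a_Q)_{Q\in\mathcal Q_j},\qquad V_f=\sum_{|\alpha|\le r}|\partial^\alpha f|.$$

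The Bramble–Hilbert lemma in $L_1(\hat Q)$, followed by Hölder's inequality, gives

$$a_Q\le CM_j^{1-s}\int_{\hat Q}V_f,\qquad\|a_j\|_u\le CM_j^{1/u-s}\quad(1\le u\le p).\tag{4}$$

Let $\mathbf c_j(f)\in\mathbb R^{DM_j}$ list the coefficients of $\Delta_jf$ in a fixed basis of $\mathcal P$, transplanted affinely to each cube. Then $\|\mathbf c_j(f)\|_u\asymp\|a_j\|_u$.

Finally, let $\Sigma_k$ consist of the sums of fewer than $k$ terms $\pi1_Q$, with $\pi\in\mathcal P$ and $Q$ dyadic. In particular $\Sigma_1=\{0\}$. Put $e_k(f)_q=\inf_{h\in\Sigma_k}\|f-h\|_{L_q}$.

### A.1. *Proof of Theorem 1*

Adaptive piecewise polynomial approximation goes back to Birman and Solomjak [3]. The next two lemmas are versions of known tools (see [6, 14], and [5] for the splitting of trees). We prove them in the form needed here.

LEMMA 6. *The pseudo-dimension of $\Sigma_k$ is at most $30D(k-1)$.*

*Proof.* Let $k\ge2$ and $V=3D(k-1)$, and take $M=10V$ points. Order them depth-first along the dyadic tree, so that the points of each dyadic cube are consecutive. For $h\in\Sigma_k$, at most $2(k-1)$ cuts divide the list into blocks on each of which $h$ agrees with a member of $\mathcal P$.

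There are at most $(eM/V)^V$ choices of cuts. For each choice the value vectors lie in a space of dimension at most $V$. They therefore give at most $(eM/V)^V$ sign patterns relative to fixed thresholds. The total is at most $(10e)^{2V}<2^{M}$. ∎

For a sum $F=\sum_j\Delta_jf$ over an interval of levels, define

$$B_u(F)=\Big(\sum_jM_j^{-u/q}\|a_j\|_u^u\Big)^{1/u}\quad(q<\infty),\qquad B_u(F)=\sum_j\|a_j\|_u\quad(q=\infty),$$

where $j$ runs over the same interval.

LEMMA 7. *If $1\le u<q$, then $e_k(F)_q\le C_u\,k^{1/q-1/u}B_u(F)$.*

*Proof.* By uniform convergence we may assume that the sum is finite. Write $B=B_u(F)$, and regard $a_Q$ as zero on the omitted levels.

Let $q<\infty$. For any family of $K$ dyadic cubes, summing a geometric progression at each point gives
$$\Big(\sum|Q|^{-1/q}1_Q\Big)^q\le C\sum|Q|^{-1}1_Q .$$
Hence $\|\sum|Q|^{-1/q}1_Q\|_{L_q}\le CK^{1/q}$. The $i$th largest of the numbers $|Q|^{1/q}a_Q$ is at most $Bi^{-1/u}$. Keep the terms corresponding to the $k-1$ largest. The terms with ranks in $[2^ik,2^{i+1}k)$ have total norm at most $CB(2^ik)^{1/q-1/u}$. Summing over $i\ge0$ gives the claim.

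Let $q=\infty$. Give $Q\in\mathcal Q_j$ the weight $a_Q^u\|a_j\|_u^{1-u}$, taken to be zero if $a_Q=0$. The total weight is $B$. A *path* is a sequence of cubes, each a child of the preceding one. Working from the finest level upward, mark $Q$ if some path starting at $Q$ avoids the cubes already marked and has weight greater than $B/k$. The paths that cause the markings are disjoint, so fewer than $k$ cubes are marked. Every path of unmarked cubes has weight at most $B/k$.

Let $F_Q\in\mathcal P$ be the sum of the polynomial terms of $F$ that belong to cubes containing $Q$. Put
$$h=\sum_{Q\text{ marked}}(F_Q-F_{Q^+})1_Q\in\Sigma_k,$$
where $Q^+$ is the nearest marked strict ancestor, and $F_{Q^+}=0$ if there is none. At each point, $|F-h|$ is at most the sum of the $a_Q$ along an unmarked path. By Hölder's inequality this sum is at most $(B/k)^{1/u}B^{1-1/u}$. ∎

For $f\in\mathcal F$ we obtain

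$$e_k(f-T_{j-1}f)_q\le CM_j^{-s}(M_j/k)^{(1/p-1/q)_+}.\tag{5}$$

For $p<q$ this follows from (4) and Lemma 7 with $u=p$. For $q\le p$ it follows from $\|\Delta_if\|_{L_q}\le CM_i^{-s}$.

Now choose the largest $j$ with $M_j\le k$. Then $T_{j-1}f$ has at most $\lfloor k/2\rfloor$ terms, so (5) with $\lceil k/2\rceil$ in place of $k$ gives

$$e_k(f)_q\le Ck^{-s}\qquad(f\in\mathcal F).\tag{6}$$

LEMMA 8. *Fix $0<\eta<1$. For $n\ge0$ there are a level $j_0$ with $M_{j_0}\asymp n+1$ and an operator of cardinality $n$ such that every $f\in\mathcal F_0$ satisfies $T_{j_0-1}f=0$ and*

$$\|a_j\|_2\le CM_{j_0}^{-1/2}\tau_j^{\eta}M_j^{1-s}\qquad(j\ge j_0),\quad\text{where }\tau_j=M_j/M_{j_0}.\tag{7}$$

*The constants may depend on $\eta$.*

*Proof.* Record the coefficients of $T_{j_0-1}f$. For each $j\ge j_0$, record also $\nu_j=\lfloor(M_{j_0}-1)\tau_j^{-\eta}\rfloor$ functionals of $\mathbf c_j(f)$ that define the subspace of Lemma 1. In total this uses at most $C(M_{j_0}-1)$ functionals. Take the largest $j_0\ge0$ for which this bound is at most $n$. Since $\nu_j+1\ge\frac12M_{j_0}\tau_j^{-\eta}$, Lemma 1 and (4) with $u=1$ give (7). ∎

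LEMMA 9. *There is $0\le\theta<1$ such that, whenever $1\le d\le n$, some operator of cardinality $n$ satisfies*

$$e_k(f)_q\le CJ_q(n,d)(d/k)^\theta\qquad(f\in\mathcal F_0,\ 1\le k\le d).$$

*Proof. Case I.* Use the operator of Lemma 8. It suffices to show that $e_k(f)_q\le Cn^{-s}(n/k)^\gamma$. For $p\ge2$ this is (5) with $j=j_0$.

For $p<2$ put $\bar q=\max\{q,2\}$ and choose $\eta<s-1+1/\bar q$. By (7),
$$\sum_jM_j^{-1/\bar q}\|a_j\|_2\le Cn^{-s+1/2-1/\bar q}.$$
If $q\le2$, the left side bounds $\|f\|_{L_q}$. If $q>2$, it bounds $B_2(f)$, and Lemma 7 applies.

*Cases II–IV.* Use Lemma 8 with $\lfloor n/2\rfloor$ functionals, so that $M_{j_0}\asymp n$. Put $t=n/d$, and let $j_1\ge j_0$ be least with $M_{j_1}\ge dt^{p'/2}$. Then
$$M_{j_1}\asymp dt^{p'/2},\qquad\Lambda:=j_1-j_0+1\le C\ln(2t).$$
Let $\kappa=(1-1/q-s)/2\ge0$ and $w_j=M_j^{-1/q}(M_{j_1}/M_j)^\kappa$. We apply Lemma 2 to all these levels at once, with
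$$K=\{(w_j\mathbf c_j(f))_{j_0\le j\le j_1}:f\in\mathcal F\}.$$

By (4) and the Hahn–Banach theorem, each coefficient belonging to $Q\in\mathcal Q_j$ has the form $M_j^{1-s}\sum_\alpha\int\psi_\alpha\,\partial^\alpha f$, with $|\psi_\alpha|\le C1_{\hat Q}$. Hence $\sup_K\langle\zeta,\cdot\rangle$ is at most a sum, over $\alpha$, of $L_{p'}$-norms of centered Gaussian random functions. The cubes $\hat Q$ have bounded overlap within each level, so the pointwise variances are at most
$$C\sum_jw_j^2M_j^{2-2s}=C\sum_j(M_jM_{j_1})^{2\kappa}.$$
Since $p'<\infty$, it follows that $\mathbf E\sup_K\langle\zeta,\cdot\rangle$ is at most $CM_{j_1}^{2\kappa}$ if $\kappa>0$, and at most $C\sqrt\Lambda$ if $\kappa=0$.

Add the $\lceil n/2\rceil$ functionals supplied by Lemma 2. For $f\in\mathcal F_0$ we get, using Cauchy–Schwarz over $j$ when $q=\infty$,

$$B_2(T_{j_1}f)\le Cn^{-1/2}\cdot\begin{cases}M_{j_1}^{1-1/q-s}&\text{in case II},\\ \sqrt\Lambda&\text{in case III},\\ \Lambda&\text{in case IV}.\end{cases}$$

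Since $\Sigma_{\lceil k/2\rceil}+\Sigma_{\lceil k/2\rceil}\subset\Sigma_k$, Lemma 7 and (5) give
$$e_k(f)_q\le Ck^{1/q-1/2}B_2(T_{j_1}f)+CM_{j_1}^{-s}(M_{j_1}/k)^{1/p-1/q}.$$
At $k=d$, substituting $M_{j_1}\asymp dt^{p'/2}$ bounds both terms by $CJ_q(n,d)$. The lemma follows with $\theta=1/p-1/q<1$. ∎

To prove Theorem 1, put $k_d=1+\lfloor d/(30D)\rfloor$, so that $d/(30D)\le k_d\le d$. Use Lemma 9 if $d\le n$, and (6) otherwise. In both cases $e_{k_d}(f)_q\le CJ_q(n,d)$ on $\mathcal F_0$.

Choose $f_y\in\mathcal F_y$. The class $f_y+\Sigma_{k_d}$ has pseudo-dimension at most $d$ by Lemma 6. It approximates $\mathcal F_y\subset f_y+2\mathcal F_0$ within $CJ_q(n,d)$. ∎

### A.2. *Proof of Theorem 2*

Here $q=\infty$. Put $A=128D^2$ and
$$R=\sup_{f\in\mathcal F_0}\big(P|f|-A\,P_m|f|\big).$$
We bound $\mathbf ER$ in two ways and then pass to high probability. Suprema over subsets of $\mathcal F$ can be taken over countable uniformly dense subsets.

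LEMMA 10. *Let $0\le\theta<1$. Suppose that $e_k(f)_\infty<\lambda_k:=\epsilon(m/k)^\theta$ for all $f\in\mathcal F_0$ and $1\le k\le m$. Then $\mathbf ER\le C_\theta\,\epsilon$.*

*Proof.* Let $Y_k\ge0$ be the supremum of $P-2P_m$ over the sets $\{|h|>1\}$, where $h\in\Sigma_k$ has rational coefficients. By Lemma 6 these sets have at most $\exp(Ck\ln(2em/k))$ traces on $2m$ points. On the event of Lemma 3 we have $Y_k\le y$, because $2\sqrt{yv}-v\le y$ for $v\ge0$. Hence
$$\mathbf EY_k\le C(k/m)\ln(2em/k).$$

If $\lambda\ge3\lambda_k$, some such $h$ satisfies $\|f-\frac{2\lambda}3h\|_\infty<\lambda/3$. Then $\{|f|>\lambda\}\subset\{|h|>1\}\subset\{|f|>\lambda/3\}$, so
$$P(|f|>\lambda)\le2P_m(|f|>\lambda/3)+Y_k.$$

Let $k^*$ be the largest power of two not exceeding $m$. Use this inequality on $[3\lambda_k,3\lambda_{k/2})$ for $k=2,4,\dots,k^*$. Below $3\lambda_{k^*}\le6\epsilon$ use the bound $1$, and note that $|f|<\lambda_1$. Integration in $\lambda$ gives
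$$P|f|\le6P_m|f|+6\epsilon+6\sum_k\lambda_kY_k.$$
The expectation of the last sum is at most $C\epsilon\sum_k(k/m)^{1-\theta}\ln(2em/k)\le C_\theta\epsilon$. ∎

For $s\ge1$ and large $m$ this argument would lose logarithms, so we work cube by cube. By equivalence of norms on $\mathcal P$, there is an integer $b\ge1$ with the following property. If $\pi\in\mathcal P$ and $\sup_Q|\pi|>1$, then $|\pi|>1/2$ on some descendant of $Q$ lying $b$ levels below it. Let $Q^\flat$ be a descendant at that level of least $P$-measure. Define

$$\operatorname{mass}(\pi)=mP(x\in Q:|\pi(x)|>1),$$
$$Z_Q=\sup_{\pi\in\mathcal P}\Big(\operatorname{mass}(\pi)-16D\,\#\{i:x_i\in Q,\ |\pi(x_i)|\ge\tfrac1{2D}\}\Big)\ge0.$$

The expression in parentheses is lower semicontinuous in $\pi$, so $Z_Q$ is measurable.

LEMMA 11. *Let $\Xi=\sum_QZ_Q1_{Q^\flat}$, summed over all dyadic cubes. For $1\le a<\infty$ we have $\mathbf E\|\Xi\|_{L_a}\le C_a$, uniformly in $P$ and $m$.*

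*Proof.* Fix $Q$ and let $\varphi(x)=1_Q(x)(x^\alpha)_{|\alpha|<r}\in\mathbb R^D$. Say that a block of sample points *covers* $x$ if $\varphi(x)=\sum_ic_i\varphi(x_i)$ with $\sum|c_i|\le D$, the sums running over the block.

From any finite list of vectors, choose a basis of their span with maximal volume. By Cramer's rule all the other vectors have coordinates in $[-1,1]$ in this basis. Thus at most $D$ points of any list are not covered by the rest. By exchangeability, a block of $k$ sample points leaves uncovered a set of expected $P$-measure at most $D/(k+1)$.

For $1\le\nu\le m$, form $\nu$ disjoint blocks of size $\lfloor m/\nu\rfloor$. Call a block *good* if its uncovered set has measure at most $4D\nu/m$. Each block is good with probability at least $3/4$. So, with probability at least $1-e^{-\nu/8}$, at least half the blocks are good. If $\operatorname{mass}(\pi)>4D\nu$, each good block covers a point of $Q$ where $|\pi|>1$. It therefore contains a point of $Q$ where $|\pi|>1/D$.

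Let $z>4D$, and take a union bound over the powers of two $\nu\in[z/(8D),m]$. For given $\pi$, use the $\nu$ with $4D\nu<\operatorname{mass}(\pi)\le8D\nu$. We find that, with probability at least $1-Ce^{-cz}$,

$$\operatorname{mass}(\pi)\le16D\,\#\{i:x_i\in Q,\ |\pi(x_i)|>1/D\}\quad\text{whenever }\operatorname{mass}(\pi)\ge z.\tag{8}$$

After enlarging $C$, this statement holds for all $z\ge0$.

Put $v=mP(Q)$ and $v'=mP(Q^\flat)\le v/2$. Statement (8) implies $Z_Q\le z$. For $z=v'$ it even implies $Z_Q=0$. Indeed, if $\operatorname{mass}(\pi)>0$, then $\operatorname{mass}(2\pi)\ge\max\{v',\operatorname{mass}(\pi)\}$ by the choice of $b$, and (8) applies to $2\pi$. Therefore
$$\Pr(Z_Q>z)\le Ce^{-c\max\{z,v'\}}.$$
Also $Z_Q\le v$. With $\Psi(v)=v/(1+v)$, it follows that
$$(\mathbf EZ_Q^a)^{1/a}\le C_a\min\Big\{v,\frac1{1+v'}\Big\}\le8C_a\big(\Psi(v)-\Psi(v')\big).$$

These bounds telescope along the cubes containing any point $x$. By Minkowski's inequality,
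$$(\mathbf E\,\Xi(x)^a)^{1/a}\le8C_a\sum_{j\ge0}\Big(\Psi\big(mP(Q_j(x))\big)-\Psi\big(mP(Q_{j+b}(x))\big)\Big)\le8C_ab.$$
Taking $a$th powers and integrating over $x$ completes the proof. ∎

LEMMA 12. *Let $s\ge1$, and suppose that $N$ includes an operator from Lemma 8 with $\eta=1/2$. Then $\mathbf ER\le CM_{j_0}^{1-s}/m$.*

*Proof.* For $f\in\mathcal F_0$ and $Q\in\mathcal Q_j$ with $j\ge j_0$, let

$$\omega_Q=\sup_Q|f-T_{j-1}f|\le\sum_{i\ge j}\ \max_{Q'\in\mathcal Q_i,\,Q'\subset Q}a_{Q'},\qquad H_f(x)=\sup_{j\ge j_0}M_j\,\omega_{Q_j(x)}.$$

We first show that, for some fixed $u>1$,

$$\|H_f\|_{L_u}\le CM_{j_0}^{1-s}.\tag{9}$$

If $p>1$, take $u=\min\{p,2\}$ and $1<p_0<u$. By (4) and Hölder's inequality, $\omega_Q\le CM_j^{1/p_0-s}\|V_f\|_{L_{p_0}(\hat Q)}$. Hence $H_f\le CM_{j_0}^{1-s}(\mathcal MV_f^{p_0})^{1/p_0}$, where $\mathcal M$ is the dyadic maximal operator. Its boundedness on $L_{u/p_0}$ gives (9).

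If $p=1$, then $s>1$. Take $0<\vartheta<\min\{1,s-1\}$ and $1/u=1-\vartheta/2$. Interpolating between (4) and (7) gives
$$\|a_j\|_u\le CM_j^{1-s}(\tau_j/M_{j_0})^{\vartheta/2}.$$
Summing over levels gives the same bound for $\|(\omega_Q)_{Q\in\mathcal Q_j}\|_u$. Multiplying by $M_j^{1-1/u}$ and summing again gives $\|H_f\|_{L_u}\le C\sum_jM_j^{1-s}\tau_j^{\vartheta}$, which proves (9).

Now fix $\lambda>0$. The maximal cubes of level at least $j_0$ with $\omega_Q\le\lambda/(8D)$ form a finite partition of $X$. On those of level $j_0$ we have $|f|\le\lambda$, since $T_{j_0-1}f=0$. Every other cube $Q\in\mathcal Q_j$ of the partition has $\omega_{\hat Q}>\lambda/(8D)$. For such a cube, the definition of $Z_Q$ with $\pi=2T_{j-1}f/\lambda$ gives
$$mP(x\in Q:|f(x)|>\lambda)\le16D\,\#\{i:x_i\in Q,\ |f(x_i)|\ge\lambda/(8D)\}+Z_Q.$$

Sum over the partition and integrate in $\lambda$. The term $Z_Q$ occurs only for $\lambda<8D\omega_{\hat Q}$, and $\omega_{\hat Q}\le C\int_{Q^\flat}H_f$. Therefore
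$$mP|f|\le AmP_m|f|+8D\sum_{j>j_0}\sum_{Q\in\mathcal Q_j}\omega_{\hat Q}Z_Q\le AmP_m|f|+C\int_XH_f\,\Xi .$$
Hölder's inequality, (9) and Lemma 11 finish the proof. ∎

We can now prove Theorem 2.

*The operator.* Let $n'=\lfloor n/4\rfloor$. Take the operator of Lemma 8 for $n'$ and $\eta=1/2$. Append the operator of Lemma 9 for $(n',d')$, for each $d'\in\{1,d,m\}$ with $d'\le n'$. This uses at most $n$ functionals. By Lemma 9 and (6), every $f\in\mathcal F_0$ satisfies

$$\|f\|_\infty\le B:=CJ(n,1),\qquad e_{k_d}(f)_\infty\le CJ(n,d).\tag{10}$$

If $m\le n'$, Lemmas 9 and 10 give $\mathbf ER\le CJ(n,m)$. If $m>n'$ and $s<1$, the same bound follows from (6) and Lemma 10 with $\theta=s$. If $m>n'$ and $s\ge1$, we use Lemma 12. In all cases

$$\mathbf ER\le C\Big(J(n,m)+\frac{n^{1-s}}{n+m}\Big).\tag{11}$$

*The confidence level.* We use the usual localization for star-shaped classes (cf. [2]). Put
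$$\epsilon=2\mathbf ER+400A^2B\ln(1/\delta)/m.$$
If no $f\in\mathcal F_0$ has $P|f|=\epsilon$, then by scaling $P|f|<\epsilon$ throughout $\mathcal F_0$.

Otherwise let $\Phi$ be the supremum of $\epsilon-P_m|f|$ over such $f$. Then $\Phi\le\epsilon-(\epsilon-R)/A$, so $\mathbf E\Phi\le\epsilon-\epsilon/(2A)$. Lemma 4 with $v=B\epsilon$ gives $\Phi\le\epsilon-\epsilon/(4A)$ with probability at least $1-\delta$. By scaling, $P|f|\le4AP_m|f|$ then holds whenever $P|f|\ge\epsilon$.

Since also $P|f|\le B$, with probability at least $1-\delta$ we have

$$P|f|\le4A\,P_m|f|+\min\{\epsilon,B\}\qquad\text{for all }f\in\mathcal F_0.\tag{12}$$

*The hypothesis classes.* Take a finite $J(n,d)$-net of $\mathcal F_y$ in the supremum norm. By (10), each net point can be replaced by a member of $f_y+\Sigma_{k_d}$ within distance $CJ(n,d)$. The resulting class $\mathcal H_y$ has pseudo-dimension at most $d$. Its Hausdorff distance from $\mathcal F_y$ is at most $\epsilon_d=CJ(n,d)$.

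For $g\in\mathcal F_y$, any ERM output satisfies $L_m(\hat h)\le\epsilon_d$. Choose $f\in\mathcal F_y$ with $\|f-\hat h\|_\infty\le\epsilon_d$. Applying (12) to $(f-g)/2$ gives
$$L(\hat h)\le(1+8A)\epsilon_d+2\min\{\epsilon,B\}.$$
By (11) this is at most $C\,\mathcal E(n,d,m,\delta)$. ∎

### A.3. *Proof of Theorem 3*

As in [18], we find functions in the kernel of $N$ that imitate sign vectors, and then count the sign patterns of the hypothesis class. Averaging the trace of a projection is a classical device for widths; for critical smoothness compare [15]. Here it must be carried out at many points at once.

LEMMA 13. *Let $N$ have cardinality $n\ge0$ and let $k\ge1$. There exist $K\ge k$, a number $\lambda>0$, disjoint translates $x_1+U,\dots,x_K+U\subset X$ of a nonempty Borel set $U$, and functions $f_\sigma\in\ker N$, $\sigma\in\{-1,1\}^K$, such that for uniformly random $\sigma$*

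$$\mathbf E\|f_\sigma\|_{r,p}\le\frac1\lambda,\qquad\mathbf E\,\frac1K\sum_{i=1}^K|f_\sigma(x_i+u)-\sigma_i|\le10^{-3}\quad(u\in U),\tag{13}$$

$$\lambda\,(K|U|)^{1/q}\ge c\,J_q(n,k).\tag{14}$$

*For $q=\infty$ the factor $(K|U|)^{1/q}$ is read as $1$.*

*Proof.* Fix a smooth $\phi$ with $0\le\phi\le1$, supported in the interior of the half of $X$ where the first coordinate is below $1/2$, and equal to $1$ on a cube $U_0$. Let $\phi_Q$ be its affine copy on $Q$, and put $S_jz=\sum_{Q\in\mathcal Q_j}z_Q\phi_Q$. Then

$$\|S_jz\|_{r,p}\le CM_j^{s-1/p}\|z\|_p.\tag{15}$$

In Steps 1–3, the $x_i$ are the lower corners of selected cubes of one level $j$, and $U=2^{-j}U_0$. Sign vectors are extended by zero to the other cubes. Put $t=n/k$.

*Step 1: $t\le t_0$, or case I with $\gamma=0$.* Here $t_0\ge1$ is any fixed constant, and $J_q(n,k)\asymp(n+k)^{-s}$. Let $j$ be least with $M=M_j\ge C_1(n+k)$, for a large constant $C_1$, and select all $K=M$ cubes. The space $E=\ker(NS_j)$ has codimension at most $n$. With $\eta=10^{-4}$, define the norm
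$$\|v\|_*=\min_{v=v'+v''}\big(\|v'\|_1+\eta\sqrt M\|v''\|_2\big).$$
Its dual norm is $\max\{\|w\|_\infty,\|w\|_2/(\eta\sqrt M)\}$.

For fixed $v$ we have $\Pr(\langle v,\sigma\rangle>\|v\|_*)\le e^{-\eta^2M/2}$. The unit sphere of $(E^\perp,\|\cdot\|_*)$ has a $\frac12$-net with at most $5^n$ points. Hence, with probability at least $1-\eta$, the functional $\langle\cdot,\sigma\rangle$ has norm at most $2$ on $E^\perp$. For such $\sigma$, the Hahn–Banach theorem gives $w_\sigma$ with
$$\sigma-w_\sigma\in E,\qquad\|w_\sigma\|_\infty\le2,\qquad\|w_\sigma\|_2\le2\eta\sqrt M.$$
For the other $\sigma$ put $w_\sigma=\sigma$. Then $f_\sigma=S_j(\sigma-w_\sigma)$ has mean error at most $3\eta$. Both (13) and (14) hold with $\lambda=cM^{-s}$.

From now on $t>t_0$.

*Step 2: case I with $\gamma>0$, and case II.* Here $p<\infty$. Let $j$ be least with $M=M_j\ge10^6n$ in case I, and with $M\ge10^6kt^{p'/2}$ in case II. Let $\Pi$ be the orthogonal projection onto $\ker(NS_j)^\perp$. Select the set $\mathcal I$ of the $K=k$ cubes with the smallest diagonal entries of $\Pi$, and put $f_\sigma=S_j(\sigma-\Pi\sigma)$. Since
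$$\mathbf E\|\Pi\sigma\|_2^2=\sum_{i\in\mathcal I}\Pi_{ii}\le kn/M,$$
the mean error is at most $\sqrt{n/M}\le10^{-3}$.

Let $p\ge2$. The rows of $\Pi$ have Euclidean norm at most $1$, so Khinchin's inequality gives
$$\mathbf E\|\Pi\sigma\|_p^p\le C\sum_{i'}\Big(\sum_{i\in\mathcal I}\Pi_{i'i}^2\Big)^{p/2}\le C\sum_{i\in\mathcal I}\Pi_{ii}\le Ck.$$
By (15) we may take $\lambda=cM^{1/p-s}k^{-1/p}$.

Let $p<2$. Then $\mathbf E\|\sigma-\Pi\sigma\|_p\le k^{1/p}+M^{-1/p'}\sqrt{kn}$. We may take $\lambda=cn^{1/2-s}k^{-1/2}$ in case I, and $\lambda=cM^{1/p-s}k^{-1/p}$ in case II.

In each instance $\lambda(k/M)^{1/q}\asymp J_q(n,k)$, which is (14).

*Preparation for cases III and IV.* Fix $1<\beta<p'/2$. Let $j_0$ be least with $M_{j_0}\ge C_2n$, and let $j_1$ be largest with $M_{j_1}\le kt^\beta$. We choose $C_2$ large and then $t_0$ large. Then

$$\Lambda:=j_1-j_0+1\asymp\ln t,\qquad k^{1/p}M_{j_1}^{1/p'}\le kt^{\beta/p'}\le C\sqrt{kn/\Lambda}.\tag{16}$$

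For $z=(z_j)_{j_0\le j\le j_1}$ put $Sz=\sum_jM_j^{1/2-s}S_jz_j$. We claim that

$$\|Sz\|_{r,p}\le\|Sz\|_{r,2}\le C\|z\|_2,\qquad\Big(\sum_i|Sz(y_i)|^2\Big)^{1/2}\le CM_{j_0}^{1/2-s}\|z\|_2\tag{17}$$

whenever the points $y_i$ lie in distinct cubes of $\mathcal Q_{j_0}$.

The second bound follows by summing over levels, since $s>1/2$. Derivatives of order less than $r$ are likewise bounded by a geometric sum. For $|\alpha|=r$, put $F_j=M_j^{1/2-s}\partial^\alpha S_jz_j$. This function has mean zero on every cube of $\mathcal Q_j$, and
$$\|F_j\|_{L_2}\le C\|z_j\|_2,\qquad\|\nabla F_j\|_{L_2}\le C2^j\|z_j\|_2.$$
Poincaré's inequality on the cubes of $\mathcal Q_j$ gives $|\langle F_i,F_j\rangle|\le C2^{i-j}\|z_i\|_2\|z_j\|_2$ for $i\le j$. Summing over $i$ and $j$ proves (17).

Now let $\Pi$ be the orthogonal projection onto $\ker(NS)^\perp$. Its trace is at most $n$.

*Step 3: case III.* Some level $j$ has $\sum_{Q\in\mathcal Q_j}\Pi_{QQ}\le n/\Lambda$. By averaging, we can select $K=k$ cubes of this level, lying in distinct cubes of $\mathcal Q_{j_0}$, whose diagonal entries sum to at most $kn/(\Lambda M_j)$. Put $f_\sigma=M_j^{s-1/2}S(\sigma-\Pi\sigma)$. By (15)–(17),
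$$\mathbf E\|f_\sigma\|_{r,p}\le CM_j^{s-1}\sqrt{kn/\Lambda}=:1/\lambda.$$
Since $s\le1$, the mean error is at most
$$C(M_j/M_{j_0})^{s-1/2}\sqrt{n/M_j}\le C\sqrt{n/M_{j_0}}\le10^{-3}.$$
Finally $1-s=1/q$, so $\lambda(k/M_j)^{1/q}\asymp k^{-s}\sqrt{\Lambda/t}$. This is (14).

*Step 4: case IV.* Here $s=1$, and we stack bumps from all levels above each point. Split $Q$ in half along the first coordinate. Let $\chi_Q$ equal $1$ on the lower half, $-1$ on the upper half, and $0$ outside $Q$. The functions $\xi_Q=|Q|^{-1/2}\chi_Q$ are orthonormal. Hence the vector $\xi(x)=(\xi_Q(x))_Q$, indexed by the cubes of levels $j_0,\dots,j_1$, satisfies
$$\int_X\|\Pi\xi(x)\|_2^2\,dx=\operatorname{tr}\Pi\le n.$$

The function $S\xi(x)$ is supported in $Q_{j_0}(x)$. Its value at $x$ is
$$\ell(x)=\sum_{j=j_0}^{j_1}\phi_{Q_j(x)}(x)\in[0,\Lambda],$$
and $\int\ell=\mu\Lambda$, where $\mu=\int\phi>0$. So the set where both $\ell(x)\ge\mu\Lambda/2$ and $\|\Pi\xi(x)\|_2^2\le4n/\mu$ has measure at least $\mu/4$. For large $C_2$ it contains points $x_1,\dots,x_k$ in distinct cubes of $\mathcal Q_{j_0}$.

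Take $K=k$ and $U=\{0\}$, and put
$$z_\sigma=\sum_i\sigma_i\,\xi(x_i)/\ell(x_i),\qquad f_\sigma=S(z_\sigma-\Pi z_\sigma).$$
Then $Sz_\sigma(x_i)=\sigma_i$ and $\mathbf E\|\Pi z_\sigma\|_2^2\le Ckn/\Lambda^2$. Summing (15) over levels gives $\|Sz_\sigma\|_{r,p}\le Ck^{1/p}M_{j_1}^{1/p'}/\Lambda$. By (16) and (17), the mean error is at most $C\sqrt{n/M_{j_0}}\le10^{-3}$, and we may take
$$\lambda=c\Lambda/\sqrt{kn}\asymp J(n,k).\qquad∎$$

To prove Theorem 3, fix $N$ and a class $\mathcal H$ of pseudo-dimension at most $d$. Apply Lemma 13 with $k=100d$. The set $\mathcal G=\{\sigma:\|f_\sigma\|_{r,p}\le4/\lambda\}$ has probability at least $3/4$, and $g_\sigma=\lambda f_\sigma/4$ lies in $\mathcal F_0$ for $\sigma\in\mathcal G$.

Fix $u\in U$. The class $\mathcal H$ has at most $(eK/d)^d$ sign patterns on the points $x_i+u$. The probability that $\sigma$ is within Hamming distance $K/4$ of one of them is at most $(eK/d)^de^{-K/8}\le1/4$. Hence, for any choice of hypotheses $h_\sigma\in\mathcal H$,

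$$\mathbf E\Big[1_{\mathcal G}(\sigma)\,\frac1K\sum_i|(g_\sigma-h_\sigma)(x_i+u)|\Big]\ge\frac\lambda4\Big(\frac12\cdot\frac14-10^{-3}\Big)\ge\frac\lambda{40}.\tag{18}$$

For $q<\infty$, average over $u\in U$ and apply Jensen's inequality on $\bigcup_i(x_i+U)$. For $q=\infty$, a single $u$ suffices. In both cases some $\sigma\in\mathcal G$ has
$$\|g_\sigma-h_\sigma\|_{L_q}\ge\frac\lambda{40}(K|U|)^{1/q}\ge cJ_q(n,d).$$
As the $h_\sigma$ were arbitrary, $\rho_d(\mathcal F_0,L_q)\ge cJ_q(n,d)$. ∎

### A.4. *Proof of Theorem 4*

Again $q=\infty$. Approximate signs are not enough here, because a single exact value of $f_\sigma$ could reveal all of $\sigma$. We therefore pass to exact interpolation.

LEMMA 14. *For every operator of cardinality $n$ and every $k\ge1$, there are distinct points $y_0,\dots,y_k\in X$ and a number $\lambda'\ge cJ(n,k)$ such that*
$$[-\lambda',\lambda']^{k+1}\subset\{(f(y_0),\dots,f(y_k)):f\in\mathcal F_0\}.$$

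*Proof.* Apply Lemma 13 with a large constant multiple of $k$, and fix $u\in U$. At least half of the sign vectors belong to $\mathcal G$ and have error at most $0.004$ in the average in (13). A greedy selection among them gives at least $\frac12e^{K/8}$ vectors with pairwise Hamming distances greater than $K/4$.

Truncate the corresponding $f_\sigma$ to $[-1,1]$. The truncations are $\frac14$-separated in $L_2$ of the uniform measure on the points $x_i+u$. By Lemma 5 they $c_0$-shatter at least $cK\ge k+1$ points, for an absolute $c_0>0$. The levels lie in $[-1,1-c_0]$, so the untruncated functions shatter these points too. Choose $y_0,\dots,y_k$ among them.

Take half-differences of the functions $g_\sigma$ that realize complementary subsets. For every $\varepsilon\in\{-1,1\}^{k+1}$ this gives $f\in\mathcal F_0$ with
$$\varepsilon_if(y_i)\ge\lambda':=c_0\lambda/8\qquad(0\le i\le k).$$
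The convex hull of these finitely many value vectors has support function at least $\lambda'\|\cdot\|_1$. It therefore contains the cube. Since $\mathcal F_0$ is convex, the lemma follows. ∎

Fix a scheme. We bound its error from below by each term of (3) separately, which suffices because we may choose the largest term. All targets will lie in $\mathcal F_0$, so the learner always receives $y=0$.

*The term $J(n,d)$.* Let $P$ be uniform on the points $x_i+u$ in (18), with $\mathcal H=\mathcal H_0$. By (18), some $g_\sigma\in\mathcal F_0$ has $L_1(P)$-distance at least $cJ(n,d)$ from all of $\mathcal H_0$. For this target the scheme always has error at least $cJ(n,d)$.

*The terms $J(n,m)$ and $n^{1-s}/(n+m)$.* We use a distribution with rare points, following Ehrenfeucht, Haussler, Kearns and Valiant [8]. For $1\le k\le m$ take the points of Lemma 14. Give each of $y_1,\dots,y_k$ mass $w$, and give $y_0$ the remaining mass. Draw the target from a finite subset of $\mathcal F_0$ so that $g(y_0)=0$ and $g(y_i)=\pm\lambda'$, with independent uniform signs.

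Suppose that $\nu$ of the points $y_1,\dots,y_k$ are absent from the sample. Reversing their signs leaves the learner's input unchanged, and the errors for the two targets add up to at least $2\lambda'w\nu$. So, conditionally on the sample,

$$L(\hat h)\ge\lambda'w\nu\quad\text{with probability at least }1/2.\tag{19}$$

Take $w=1/(8m)$. Each $y_i$, $i\ge1$, is seen with probability at most $1/8$, so $\nu\ge k/2$ with probability at least $3/4$. Hence some fixed target has error at least $cJ(n,k)k/m$ with probability at least $3/8>\delta$.

The choice $k=m$ gives $cJ(n,m)$. If $n\le m$, the choice $k=n$ gives $cn^{1-s}/m$. If $n>m$, then already $J(n,m)\ge cn^{1-s}/(n+m)$.

*The confidence term.* Take $k=1$ and $w=\min\{1/2,\ln(1/\delta)/(8m)\}$. The point $y_1$ is absent with probability $(1-w)^m\ge e^{-2wm}\ge\delta^{1/4}$. By (19), some target has error at least $cJ(n,1)w$ with probability at least $\delta^{1/4}/2$. This exceeds $\delta$, since $\delta\le1/4$. ∎

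## REFERENCES

1. Anthony, M., and Shawe-Taylor, J. (1993), A result of Vapnik with applications, *Discrete Appl. Math.* **47**, 207–217.
2. Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005), Local Rademacher complexities, *Ann. Statist.* **33**, 1497–1537.
3. Birman, M. S., and Solomjak, M. Z. (1967), Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.* **2**, 295–317.
4. Bousquet, O. (2002), A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* **334**, 495–500.
5. Cohen, A., DeVore, R., Petrushev, P., and Xu, H. (1999), Nonlinear approximation and the space $BV(\mathbb R^2)$, *Amer. J. Math.* **121**, 587–628.
6. DeVore, R. A. (1998), Nonlinear approximation, *Acta Numer.* **7**, 51–150.
7. Dinh Dũng (2001), Non-linear approximations using sets of finite cardinality or finite pseudo-dimension, *J. Complexity* **17**, 467–492.
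8. Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989), A general lower bound on the number of examples needed for learning, *Inform. Comput.* **82**, 247–261.
9. Garnaev, A. Yu., and Gluskin, E. D. (1984), On widths of the Euclidean ball, *Soviet Math. Dokl.* **30**, 200–204.
10. Hanneke, S., Kontorovich, A., and Kornowski, G. (2023), Near-optimal learning with average Hölder smoothness, arXiv:2302.06005.
11. Kashin, B. S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR-Izv.* **11**, 317–333.
12. Krieg, D., Novak, E., and Sonnleitner, M. (2021), Recovery of Sobolev functions restricted to iid sampling, arXiv:2108.02055.
13. Lorentz, G. G., von Golitschek, M., and Makovoz, Y. (1996), "Constructive Approximation: Advanced Problems," Springer-Verlag, Berlin.
14. Maiorov, V., and Ratsaby, J. (1999), On the degree of approximation by manifolds of finite pseudo-dimension, *Constr. Approx.* **15**, 291–300.
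15. Malykhin, Yu. (2025), Kolmogorov widths of the class $W_1^1$, arXiv:2502.06716.
16. Mendelson, S., and Vershynin, R. (2003), Entropy and the combinatorial dimension, *Invent. Math.* **152**, 37–55.
17. Pajor, A., and Tomczak-Jaegermann, N. (1986), Subspaces of small codimension of finite-dimensional Banach spaces, *Proc. Amer. Math. Soc.* **97**, 637–642.
18. Ratsaby, J., and Maiorov, V. (1997), On the value of partial information for learning from examples, *J. Complexity* **13**, 509–544.
19. Ratsaby, J., and Maiorov, V. (1999), On the learnability of rich function classes, *J. Comput. System Sci.* **58**, 183–192.
20. Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. (1988), "Information-Based Complexity," Academic Press, San Diego.
21. Valiant, L. G. (1984), A theory of the learnable, *Comm. ACM* **27**, 1134–1142.
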